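# What Nonmonotone Memory Buys in Set Optimization: The Derivative Complexity of Average-Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonmonotone trust-region methods have been reported to outperform monotone ones in set optimization, but the evidence has been numerical. We determine the worst-case gain of average-type rules. The objective map has finitely many or a continuum of selections with values in $\mathbb R^m$, $m\ge2$, with bounded values and bounded Hessians. The task is to find an $\epsilon$-stationary point that is no worse than the initial point in the lower set less relation. We count derivative evaluations of single selections, do not charge for evaluations of the map, and ask for bounds independent of the cardinality and of the number of variables. Let $\kappa\asymp\epsilon^{-2}$. For methods, randomized or not, that average past image sets with memory $M$, the optimal count has order
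$$\kappa\min\{\kappa,(\kappa/M)^{m-1}\}+\kappa^{2-1/(m-1)},$$
up to an additive $\kappa\log\kappa$ when $m=2$. A deterministic trust-region method attains this bound. In particular, monotone methods need $\Theta(\epsilon^{-4})$ derivative evaluations, whereas long memory gives $O(\epsilon^{-2}\log(1/\epsilon))$ for two criteria. If averaging stops at the first change of the active selections, as in the existing average-type method, $\Omega(\epsilon^{-4})$ evaluations are needed for every choice of weights.

**Keywords:** Set optimization, Trust-region method, Nonmonotone strategy, Oracle complexity

**2020 MSC:** 49J53, 90C29, 90C30, 90C60

## 1 Introduction

In set optimization, a decision is judged by a set of outcomes, and decisions are compared through a relation between sets. We consider the unconstrained problem
$$(\preceq^l_K)\text{—}\min_{x\in\mathbb R^n}F(x),\qquad F(x):=\{f^u(x):u\in U\}\subset\mathbb R^m, \tag{SOP}$$
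where $U$ is compact, the selections $f^u$ are smooth, and $\preceq_K^l$ is the lower set less relation of a cone $K$. A finite $U$ gives the problem studied by Ghosh, Ghosh, Peng and Long [1], who list the continuum case as future work.

A descent method for (SOP) should return a nearly stationary point $x$ with $F(x)\preceq^l_KF(x_0)$. The second requirement involves the whole image set. The methods in [1–4] meet it by differentiating every minimal selection at every iterate, so their cost grows with the cardinality.

### 1.1 Related work

Bouza et al. [3] introduced stationarity conditions and a steepest descent method for finite $U$. A monotone trust-region method was given in [2], and its max-type and average-type variants in [1]. Raushan et al. [4] obtained an $O(1/\sqrt k)$ rate for proximal gradient methods.

The max-type and average-type rules are due to Grippo et al. [5] and to Zhang and Hager [6]; see [7] for their multi-objective forms. The analyses in [8, 9] show that nonmonotone methods retain the worst-case order of monotone ones. Ding et al. [10] recently asked, for direct search, on which problems nonmonotone acceptance has a provable advantage.

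Our proofs use several known ideas. The inner loop of our algorithm is Gilbert's minimum-norm iteration [11], used like the null steps of Wolfe [12]. The replacement of a front by a net of dimension $m-1$ is in the spirit of Papadimitriou and Yannakakis [13]. Hiding information along random directions in which the objective is flat is standard for lower bounds [14, 15]. The penalty (7) is a smoothed variant of the optimized certainty equivalent [16].

### 1.2 Motivation

The question behind [1] is whether nonmonotonicity makes set optimization faster. The following mechanism suggests that it can. A monotone method must protect every part of the current front at every step. A nonmonotone method builds up a gap between its front and its reference. It then needs to protect only a net of the front whose mesh is comparable to that gap. We show that this mechanism gives a polynomial gain. We also show that no average-type method gains more, apart from a possible logarithm when $m=2$.

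### 1.3 Contributions

Let $B$ bound the values of the selections, let $L$ bound their Hessians, and put $\kappa=LB/\epsilon^2$. In the oracle model of Definition 2, Theorem 3 gives the optimal number of derivative calls as a function of $\kappa$, $m$ and the memory $M$. For two and three criteria, the orders are as follows.

| | Monotone | Memory $M$ | Unlimited memory |
|---|---|---|---|
| $m=2$ | $\kappa^2$ | $\kappa^2/M$ for $M\le\kappa/\log\kappa$ | between $\kappa$ and $\kappa\log\kappa$ |
| $m=3$ | $\kappa^2$ | $\kappa^3/M^2$ for $\kappa^{1/2}\le M\le\kappa^{3/4}$ | $\kappa^{3/2}$ |

The results go beyond the earlier work in three ways.

- The rule in [1] averages labeled selections and stops averaging when the active ones change. We average the image sets, so no reset is needed. Theorem 2(iii) shows that the reset forfeits the whole worst-case gain.
- In contrast with [1–4], the upper bound does not depend on the cardinality. It holds for compact $U$ and needs no regularity of the iterates or of their limits.
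- In contrast with [8, 9], we prove lower bounds for all methods that obey a given rule. They hold for finite $U$, for every closed, convex, pointed and solid cone, and for randomized methods that use Hessians.

### 1.4 Organization

Section 2 fixes the problem class, the oracle and the acceptance rules. Section 3 presents the algorithm. Section 4 proves the upper and lower bounds, and Section 5 concludes.

## 2 Preliminaries and Terminologies

Throughout, $m\ge2$, $d:=m-1$, and $[k]:=\{1,\dots,k\}$. The cone $K\subset\mathbb R^m$ is closed, convex, pointed and solid, and $e\in\operatorname{int}K$ is fixed. We write $y\preceq z$ for $z-y\in K$, and $\mathcal A\preceq^l_K\mathcal B$ for $\mathcal B\subseteq\mathcal A+K$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $K$ and $e$.

Let $W:=\{w\in K^*:w^\top e=1\}$, where $K^*$ is the dual cone. The Gerstewitz functional
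$$\psi(y):=\max_{w\in W}w^\top y=\min\{t:y\preceq te\}$$
is sublinear and monotone [3], and $\psi(y+te)=\psi(y)+t$. Put $\|y\|_e:=\max\{\psi(y),\psi(-y)\}$.

**Assumption 2.1.** The set $U$ is a compact metric space. Each $f^u$ is twice continuously differentiable, and $f^u(x)$ is continuous in $(x,u)$. For all $x$, $u$ and $w\in W$,
$$0\preceq f^u(x)\preceq Be,\qquad \|\nabla^2(w^\top f^u)(x)\|\le L.$$

A nonnegative function $h$ with $\|\nabla^2h\|\le L$ satisfies $\|\nabla h\|^2\le2Lh$. Hence $\|\nabla(w^\top f^u)\|^2\le 2LB$. We write
$$\mathcal L_0:=\{x:F(x)\preceq^l_KF(x_0)\},\qquad \mathcal Y:=\{y:0\preceq y\preceq Be\},\qquad \kappa:=LB/\epsilon^2.$$

**Definition 1.** A selection $u$ is *minimal* at $x$ if $f^u(x)$ is a $K$-minimal element of $F(x)$. The point $x$ is *$\epsilon$-stationary* if
$$\chi(x):=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla(w^\top f^u)(x):w\in W,\ u\text{ minimal at }x\}\big)\le\epsilon .$$

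For finite $U$, every $K$-critical point in the sense of [1] has $\chi=0$. The converse holds, by separation, when minimal selections with equal values have equal Jacobians. Remark 1 returns to this point.

We describe the image sets by their *heights*
$$\varphi_x(y):=\min_{u\in U}\psi(f^u(x)-y).$$
The function $\varphi_x$ depends only on $F(x)+K$, and the minimum is attained by a minimal selection. Moreover, $F(x)\preceq^l_KF(x')$ if and only if $\varphi_x\le\varphi_{x'}$ on $\mathcal Y$. For fixed $y$, all values $\varphi_x(y)$ lie in an interval of length $B$.

**Definition 2.** A *method* is given $K,e,B,L,\epsilon,U,n$ and $x_0$. It generates iterates $x_0,x_1,\dots$ and may use randomness. It can make two kinds of calls.

- A *value call*, at any point $x$, returns $f^u(x)$ for all $u\in U$.
- A *derivative call*, at the current iterate, returns the first and second derivatives of one chosen selection.

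The total number of calls must have a bound that does not depend on $n$; this excludes finite-difference gradients. The method has *cost* at most $J$ if, on every problem satisfying Assumption 2.1, it makes at most $J$ derivative calls and its last iterate is an $\epsilon$-stationary point of $\mathcal L_0$ with probability at least $1/2$.

**Definition 3.** A method is of *average type with memory* $M\in[1,\infty]$ if every run satisfies, on $\mathcal Y$,
$$\varphi_{x_{k+1}}\le C_k,\qquad C_0:=\varphi_{x_0},\qquad C_{k+1}:=\Big(1-\frac1{q_{k+1}}\Big)C_k+\frac{\varphi_{x_{k+1}}}{q_{k+1}}, \tag{1}$$
for some real weights $1\le q_k\le M$.

The weights $q_0=1$, $q_{k+1}=\mu_kq_k+1$ of [1, 6] have memory $1/(1-\mu_{\max})$. Memory $1$ means that the method is monotone. For one selection, $K=\mathbb R^m_+$ and $e=(1,\dots,1)^\top$, rule (1) is the usual componentwise average rule without its sufficient decrease term. Omitting that term only strengthens the lower bounds.

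For finite $U$, we also consider the rule of [1]. At each iterate it chooses a tuple $a^k$ that contains one selection for each minimal element of $F(x_k)$. While $a^k=\dots=a^0$, each selection in the tuple must stay below its own running average. From the first change on, each selection in $a^k$ must not increase from $x_k$ to $x_{k+1}$. That rule therefore has the following property.

**Definition 4.** A method is of *reset type* if its iterates lie in $\mathcal L_0$ and $F(x_{k+1})\preceq^l_KF(x_k)$ whenever $a^j\ne a^0$ for some $j\le k$.

The next lemma limits how far an average-type method can move uphill.

**Lemma 1.** *The iterates of an average-type method lie in $\mathcal L_0$. If $M<\infty$ and $0\preceq f^u\preceq B'e$ for all $u$, then for every $y\in\mathcal Y$,*
$$\sum_k\operatorname{rise}_k(y)\le(M-1)B',\qquad\text{where }\operatorname{rise}_k(y):=\max_{j\ge k}\varphi_{x_j}(y)-\varphi_{x_k}(y).$$

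*Proof.* By (1), $C_k$ is nonincreasing in $k$ and $\varphi_{x_j}\le C_k$ for $j\ge k$. Taking $k=0$ gives the first claim and $\operatorname{rise}_0=0$. For $k\ge1$,
$$\operatorname{rise}_k\le C_k-\varphi_{x_k}=(q_k-1)(C_{k-1}-C_k).$$
The total decrease of $C_k(y)$ is at most $B'$. ∎

## 3 Nonmonotone Trust-Region Method with Coarsening Test Sets

### 3.1 The algorithm

The method demands descent only at certain test points, and it discards test points as the average accumulates.

The seminorm $|y|':=\min_t\|y-te\|_e$ is a norm on the $d$-dimensional space $\mathbb R^m/\mathbb Re$. In this norm, $\mathcal Y$ lies in a ball of radius $B/2$. Choose $\mathcal S_0\subseteq\mathcal S_1\subseteq\cdots$, where $\mathcal S_j$ is a maximal subset of $\mathcal Y$ with pairwise distances greater than $2^{-j}B$. Comparing volumes gives $|\mathcal S_j|\le(1+2^j)^d$.

For $t>0$, let $\mathcal N(t):=\mathcal S_j$ for the least $j$ with $2^{-j}B\le t$. Let $\mathcal N(0):=\mathcal Y$. The sets $\mathcal N(t)$ shrink as $t$ grows, every point of $\mathcal Y$ is within distance $t$ of $\mathcal N(t)$, and
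$$|\mathcal N(t)|\le(2+2B/t)^d. \tag{2}$$

**Algorithm 1.** Average-type trust-region method for (SOP)

1. *Initialization.* Set the radius $\Omega_0:=\epsilon/(2L)$ and the target decrease $\Delta:=\epsilon^2/(8L)$. Set $\mu:=1-1/M$, $q_0:=1$ and $k:=0$.
2. *Test set.* Set $t_k:=\Delta(q_k-1)/4$ and $\mathcal N_k:=\mathcal N(t_k)$. Differentiate one minimal selection at $x_k$, and let $I$ consist of it.
3. *Stopping criterion.* Let $v$ be the point of least norm in $\operatorname{conv}\{\nabla(w^\top f^u)(x_k):u\in I,\ w\in W\}$. If $\|v\|\le\epsilon$, return $x_k$.
4. *Step computation.* Set $s:=-\Omega_0v/\|v\|$. This step minimizes $\max_{u\in I}\psi(\nabla f^u(x_k)^\top s)$ over $\|s\|\le\Omega_0$, with value $-\Omega_0\|v\|$.
5. *Successful step.* If $\varphi_{x_k+s}<\varphi_{x_k}-\Delta$ on $\mathcal N_k$, set $x_{k+1}:=x_k+s$ and $q_{k+1}:=\mu q_k+1$, increase $k$, and go to Step 2.
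6. *Null step.* Otherwise, take $y\in\mathcal N_k$ at which the test fails, and a minimal selection $u$ that attains $\varphi_{x_k}(y)$. Differentiate $u$ at $x_k$, add it to $I$, and go to Step 3.

The average is updated only when the iterate moves. Apart from the call at $x_0$, the algorithm makes at most one value call per derivative call.

### 3.2 Well-definedness of Algorithm 1

**Proposition 1.** *At $x_k$, Algorithm 1 takes at most $\min\{32\kappa+1,|\mathcal N_k|\}$ null steps.*

*Proof.* In a null step, sublinearity gives $\psi(f^u(x_k+s)-f^u(x_k))\ge-\Delta$. Since $L\Omega_0^2/2=\Delta$,
$$\psi(\nabla f^u(x_k)^\top s)\ge-2\Delta=-\Omega_0\epsilon/2>-\Omega_0\|v\|/2. \tag{3}$$
The same argument applies to any selection that attains $\varphi_{x_k}(y)$. No member of $I$ satisfies (3). Hence each test point fails at most once.

By (3), some $g=\nabla(w^\top f^u)(x_k)$ has $g^\top v\le\|v\|^2/2$. With $\theta:=\|v\|^2/(16LB)\le1$, the next point of least norm satisfies
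$$\|v_+\|^2\le\|v+\theta(g-v)\|^2\le(1-\theta)\|v\|^2+8LB\theta^2=\|v\|^2-\frac{\|v\|^4}{32LB}.$$
Each null step therefore raises $\|v\|^{-2}$ by at least $1/(32LB)$. The algorithm stops once this quantity reaches $\epsilon^{-2}$. ∎

**Proposition 2.** *Algorithm 1 is of average type with memory $M$. In fact, $\varphi_{x_{k+1}}\le C_k-\Delta$ on $\mathcal Y$.*

*Proof.* The weights increase and satisfy $q_k\le M$, so $\mathcal N_{k+1}\subseteq\mathcal N_k$. We show by induction that $C_k-\varphi_{x_k}\ge2t_k$ on $\mathcal N_k$. This is clear for $k=0$. If it holds for $k$, Step 5 gives
$$C_k-\varphi_{x_{k+1}}\ge2t_k+\Delta=\Delta(q_k+1)/2\quad\text{on }\mathcal N_k. \tag{4}$$
Multiplying by $1-1/q_{k+1}$ and using $q_{k+1}\le q_k+1$ gives the claim for $k+1$.

The left side of (4) is invariant under translation along $e$ and is $2$-Lipschitz for $|\cdot|'$. It is therefore at least $\Delta$ on all of $\mathcal Y$. ∎

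**Remark 1.** Let $U$ be finite. The points at which two selections have equal values but different Jacobians form a null set. The test in Step 5 defines an open set, and the analysis uses no other property of $x_{k+1}$. One may therefore replace $x_{k+1}$ by a random nearby point that passes the test. If $x_0$ has no ties, then almost surely ties play no role in $\chi$ at any iterate, and $\chi$ measures $K$-criticality in the sense of [1].

## 4 Complexity Analysis

Theorem 1 bounds the cost of Algorithm 1. We then construct hard problems. Lemma 2 shows that they satisfy Assumption 2.1, and Lemma 3 shows that their level sets contain no early stationary points. Lemma 4 shows that their fronts rise unless many hidden coordinates are used. Lemma 5 shows that each such coordinate costs a derivative call. These facts give the lower bounds in Theorem 2 and the main result, Theorem 3.

### 4.1 Upper bound

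Put
$$\Psi(\kappa,M):=\kappa\min\{\kappa,(\kappa/M)^d\}+\kappa^{2-1/d}.$$

**Theorem 1.** *Let Assumption 2.1 hold and let $\kappa\ge2$. Algorithm 1 returns an $\epsilon$-stationary point of $\mathcal L_0$ after $O(\Psi(\kappa,M)+\kappa\log\kappa)$ calls.*

*Proof.* All members of $I$ are minimal, so the output is $\epsilon$-stationary. It lies in $\mathcal L_0$ by Proposition 2 and Lemma 1.

The height at a point of $\mathcal S_0$ falls by more than $\Delta=B/(8\kappa)$ at each successful step. Hence $k\le8\kappa$. Also,
$$\tfrac12\min\{k+1,M\}\le q_k=\sum_{j=0}^k\mu^j\le9\kappa .$$
By Proposition 1, together with (2) when $q_k\ge2$, the number of calls at $x_k$ is $O(\min\{\kappa,(\kappa/q_k)^d\})$. The total is therefore of order at most
$$\kappa\min\{\kappa,(\kappa/M)^d\}+\sum_{1\le j\le9\kappa}\min\{\kappa,(\kappa/j)^d\}.$$
The sum is $O(\kappa\log\kappa)$ for $d=1$. For $d\ge2$, splitting it at $j=\kappa^{1-1/d}$ gives $O(\kappa^{2-1/d})$. ∎

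### 4.2 A family of hard problems

The problems have a time variable $\tau$, and a stationary point of $\mathcal L_0$ can occur only after a sequence of epochs. In each epoch, the front consists of $N$ clusters, which rise unless the method keeps discovering hidden coordinates. A *guard* selection forces the method to place iterates both before and after the rise. A *clock* selection makes it costly to visit these two phases in reverse order.

**Auxiliary functions.** Fix a nondecreasing $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'\le2$. Define
$$r(z):=\int_{-\infty}^z\sigma,\qquad r_2(z):=\int_{-\infty}^zr,\qquad a(z):=r(z)+r(-z),$$
$$S(z):=r(z+15)-r(z-14),\qquad \Gamma_H(z):=z-H\,r(z/H-1).$$
We use the following elementary facts.

- $(z-1)_+\le r(z)\le z_+$ and $\sigma^2\le4r$.
- $|z|-1\le a(z)\le|z|$, $a\ge0$ and $|a'|\le1$.
- $0\le S\le29$, $S'\ge0$, and $S'=1$ on $[-14,14]$.
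- $\Gamma_H$ is the identity on $(-\infty,H]$ and constant on $[2H,\infty)$. It satisfies $0\le\Gamma_H'\le1$ and $|\Gamma_H''|\le2/H$.

**Parameters.** Let $g,\delta,E$ be positive integers with
$$\delta\ge\max\{500,g^{d-1}\},\qquad E\le g. \tag{5}$$
Put $N:=g^d$, $R:=g\delta\ge N$ and $\ell:=20000$. Epoch $l\in[E]$ starts at $\tau_l:=(l-1)\ell\delta$ and has local time $z_l:=\tau-\tau_l$. With $\tau_*:=E\ell\delta$, define
$$D(\tau):=r_2(\tau-\tau_*)-\tau,\qquad \lambda_l:=r(z_l-2\delta)-r(z_l-26\delta).$$
Then $D(\tau)=-\tau$ for $\tau\le\tau_*$, and $D\ge-2\tau_*$ everywhere. The function $\lambda_l$ equals $0$ for $z_l\le2\delta$ and $24\delta$ for $z_l\ge27\delta$. Its derivative lies in $[0,1]$ and, at any $\tau$, is nonzero for at most one $l$.

Epoch $l$ has *early checkpoints* $\gamma=\tau_l+2j$ and *late checkpoints* $\gamma=\tau_l+27\delta+2j$, for $j=0,\dots,\delta-1$. The intervals $[\gamma,\gamma+1]$ are pairwise disjoint.

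**Variables.** Let $i\in[g]^d$ and $t\in\{0,\dots,29\delta\}$. The vector $x$ has scalar coordinates $\tau$ and $b_{l,i}/\sqrt N$. It also has a component $x_\alpha\in\mathbb R^\nu$ for each triple $\alpha=(l,i,t)$ and for each checkpoint $\alpha=\gamma$. Given unit vectors $\zeta_\alpha\in\mathbb R^\nu$, the *hidden coordinates* are
$$\eta_{l,i,t}:=\sqrt N\,\zeta_{l,i,t}^\top x_{l,i,t},\qquad \pi_\gamma:=\zeta_\gamma^\top x_\gamma .$$
The initial point is $x_0=0$.

A *block* is one of the following vectors in $\mathbb R^N$, for some $l$ and $t$:
$$(b_{l,i}-5\lambda_l)_i,\qquad(-b_{l,i})_i,\qquad(\eta_{l,i,t})_i,\qquad(-\eta_{l,i,t})_i .$$
Summing over all blocks $\xi$, define
$$Z:=\frac1N\sum_\xi\sum_ir(\xi_i-5),\qquad Q:=\sum_\xi\Phi(\xi), \tag{6}$$
where
$$\Phi(\xi):=\min_{\theta\in\mathbb R}\Big\{2\sqrt{1+\theta^2}-2+\frac1N\sum_ir_2(\xi_i-2-\theta)\Big\}. \tag{7}$$
The expression in (7) is jointly convex, coercive in $\theta$, and has positive second derivative in $\theta$. Its minimizer $\theta=\theta(\xi)$ is therefore smooth. The optimality condition gives $\theta\ge0$ and
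$$\partial_i\Phi=\frac{r(\xi_i-2-\theta)}N,\qquad\sum_i\partial_i\Phi=\frac{2\theta}{\sqrt{1+\theta^2}}<2,\qquad\|\nabla^2\Phi\|\le\frac1N. \tag{8}$$
The last bound holds because $\nabla^2\Phi$ is a Schur complement. Also, $\Phi\ge0$, with equality when all $\xi_i\le2$.

**Selections.** For each triple $(l,i,t)$, define the *cluster selection*
$$h_{l,i,t}:=5D(\tau)+a(z_l)+a(z_l-t)+5\lambda_l+2\bar b_l+10Z-\rho_l-\beta_{l,i,t}, \tag{9}$$
where
$$\bar b_l:=\frac1N\sum_jr(b_{l,j}),\qquad\rho_l:=\frac{10}N\sum_{j,t}\sigma(\eta_{l,j,t}-1)S(z_l-t),$$
$$\beta_{l,i,t}:=5\lambda_l+\Gamma_R(b_{l,i}-5\lambda_l+\eta_{l,i,t}).$$
The term $5\lambda_l$ causes the rise, and $\rho_l$ rewards the use of hidden coordinates. We have $0\le\rho_l\le8700\delta$ and
$$\min\{b_{l,i}+\eta_{l,i,t},0\}\le\beta_{l,i,t}\le\min\{b_{l,i}+\eta_{l,i,t},\,5\lambda_l+2R\}. \tag{10}$$

For a checkpoint $\gamma$, put $\sigma_\gamma:=\sigma(\tau-\gamma)$ and
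$$V^0_\gamma:=\sigma(3\sigma_\gamma-1-\pi_\gamma),\qquad V^1_\gamma:=\sigma_\gamma\,\sigma(2-\pi_\gamma)+(1-\sigma_\gamma)\,\sigma(-1-\pi_\gamma),$$
$$V_\gamma:=V^0_\gamma+\sigma(Z-1)(V^1_\gamma-V^0_\gamma)\in[0,1].$$
Note that $V_\gamma^0=V_\gamma^1$ unless $\gamma<\tau<\gamma+1$. The clock and the guard are
$$h_{\rm c}:=D(\tau),\qquad h_{\rm g}:=D(\tau)+16\ell\Big(\sum_\gamma V_\gamma+\Lambda Q\Big)+\frac{\|x\|^2}{R^2}.$$
The absolute constant $\Lambda$ is fixed in the proof of Lemma 2.

Take $w_0\in\operatorname{int}K^*$. Since $\psi>0$ on $w_0^\perp\setminus\{0\}$, there is a linear map $G:\mathbb R^d\to w_0^\perp$ with $\psi(Gz)\ge\|z\|_\infty$. Place the selections at
$$y_{l,i,t}=y_i:=\ell\delta\,Gi,\qquad y_{\rm c}=-y_{\rm g}:=20\ell R\,G(1,0,\dots,0)^\top .$$
Finally, for a constant $c$ fixed below, set
$$f^u(x):=y_u+\big(\Gamma_{4cR}(h_u(x))+2cR\big)e. \tag{11}$$

### 4.3 Properties of the hard problems

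A dot denotes the derivative along a direction $s$.

**Lemma 2.** *For a suitable $c=c(K,e)$, problem (11) satisfies Assumption 2.1 with $B=11cR$ and $L=10c$. At every $x\in\mathcal L_0$, the following hold.*

1. *Every minimal selection has $h_u<4cR$. For every position $y=y_{u'}$,*
$$\hat\varphi_x(y):=\varphi_x(y+2cRe)=\min_u\{h_u(x)+\psi(y_u-y)\}.$$
2. *We have $h_{\rm g}(x)\le0$, $\|x\|^2\le2\ell R^3$ and $\hat\varphi_x(y_{\rm c})=D(\tau)$.*

*Proof.* We first bound the Hessians of the $h_u$ by an absolute constant. Let $\|s\|=1$. At most one $\lambda_l$ varies near any point, so $N^{-1}\sum_\xi\|\dot\xi\|^2$ is bounded. For the same reason, at most one block has nonzero second derivatives, and these are bounded. By (6) and (8), the Hessians of $Z$ and $Q$ are bounded.

From $\sigma^2\le4r$ and the Cauchy–Schwarz inequality, $\|\nabla Z\|^2$ is at most a constant times $Z$. Hence $\sigma(Z-1)$ has bounded gradient and Hessian. Fix $\Lambda$ so that $36\|\nabla[\sigma(Z-1)]\|\le\Lambda-2$.

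Near any point, at most one $V^0_\gamma$ depends on $\tau$ and at most one $V^1_\gamma-V^0_\gamma$ is nonzero. Thus $\sum_\gamma V_\gamma$ has bounded Hessian. In $\bar b_l$ and $\rho_l$, the factor $1/N$ cancels the scaling by $\sqrt N$, and $S'(z_l-t)$ or $S''(z_l-t)$ is nonzero for at most $31$ values of $t$. Finally, $\beta_{l,i,t}$ has bounded Hessian because $N\le R$.

By (10), $h_u\ge-11\ell R$ for all $u$. Also $0\le h_u(0)\le2\ell R$. Choose $c\ge11\ell$ with $\|\nabla^2h_u\|\le c$ and $\|y_u\|_e\le cR$. Then $0\preceq f^u\preceq11cRe$. Where $h_u\le8cR$, we have $\|\nabla h_u\|^2\le2c(h_u+cR)\le18c^2R$. The Hessian of $\Gamma_{4cR}(h_u)$ therefore has norm at most $10c$.

If $x\in\mathcal L_0$, some $u$ has $y_u+\Gamma_{4cR}(h_u)e\preceq2cRe$, and hence $h_u\le3cR$. This selection strictly dominates every selection with $h\ge4cR$, both before and after truncation. So the truncation does not change $F(x)+K$, which proves part 1.

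Positions of different kinds (cluster, clock, guard) satisfy $\psi(y_u-y_{u'})\ge19\ell R$. Consequently,
$$h_u+\psi(y_u-y_{u'})\ge8\ell R\quad\text{if $u$ and $u'$ are of different kinds.} \tag{12}$$
At $y_{\rm c}$ and $y_{\rm g}$ we have $\hat\varphi_x\le\hat\varphi_0=0$. These heights are therefore attained by the clock and the guard, respectively. The bound on $\|x\|$ follows from $h_{\rm g}\le0$ and $D\ge-2\ell R$. ∎

**Lemma 3.** *If $R$ exceeds an absolute constant, then $\chi(x)>1/40$ at every $x\in\mathcal L_0$ with $\tau\le\tau_*$.*

*Proof.* We construct a common descent direction for the minimal selections.

*Step 1: entries to be lowered.* Suppose $Z>1$. We claim that there is a set $\mathcal J$ of at most $N$ block entries, all greater than $3$, whose partial derivatives $\partial_i\Phi$ sum to at least $1$.

If some block has $\theta(\xi)\ge1$, take its entries greater than $3$ and use (8). Otherwise $\partial_i\Phi\ge r(\xi_i-3)/N$ in all blocks. If at most $N$ entries exceed $5$, take all of them; the sum is at least $Z$. If more do, take any $N$ of them; each contributes at least $1/N$.

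If $Z\le1$, let $\mathcal J$ be empty.

*Step 2: types of clusters.* If some epoch $l$ has $\lambda_l'>0$, its *window* is the set of $t$ with $|z_l-t|\le14$. Call the cluster $i$ of this epoch

- *large* if $|\eta_{l,i,t}|\ge6$ for some $t$;
- *paid* if it is not large and $\eta_{l,i,t}\ge2$ for some $t$ in the window;
- *fresh* otherwise.

For each large cluster, add to $\mathcal J$ one entry $|\eta_{l,i,t}|\ge6$.

A minimal selection $(l,i,t)$ minimizes $h_{l,i,\cdot}$. In a fresh cluster the values $\beta_{l,i,\cdot}$ differ by less than $12$. Comparing with the integer nearest to $z_l$ gives $a(z_l-t)\le12.5$, so $t$ lies in the window.

*Step 3: the direction.* Set $\dot\tau=1$ and $\dot\pi_\gamma=3\sigma'(\tau-\gamma)$. For large and paid clusters, set $\dot b_{l,i}=5\lambda_l'$. For fresh clusters, set $\dot\eta_{l,i,t}=5\lambda'_l$ for $t$ in the window. In addition, move the variable underlying each entry of $\mathcal J$ at unit speed so as to lower that entry. Each $x_\alpha$ moves along $\zeta_\alpha$, and nothing else moves. Then
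$$\|s\|\le1+6+5\sqrt{29}+\sqrt2<36.$$

Every block entry with $\xi_i\ge2$ has $\dot\xi_i\le0$, and the entries of $\mathcal J$ have $\dot\xi_i\le-1$. Hence $\dot Z\le0$ and $\dot Q\le0$, and $\dot Q\le-1$ if $Z>1$. A coordinate $\eta$ decreases only where it exceeds $3$, so $\dot\rho_l\ge0$ in every epoch.

*Step 4: cluster selections.* Each large or paid cluster adds at most $10/N$ to the derivative of $2\bar b_l$, and no other cluster increases it. A large cluster adds at most $-10/N$ to $10\dot Z$. A paid cluster adds at least $10/N$ to $\dot\rho_l$. Thus $2\bar b_l+10Z-\rho_l$ has nonpositive derivative in every epoch.

For a minimal selection, $\dot b_{l,i}+\dot\eta_{l,i,t}\ge5\lambda_l'-2$. The derivative $\dot\beta_{l,i,t}$ is a convex combination of this quantity and $5\lambda_l'$. By (9),
$$\dot h_{l,i,t}\le-5+1+1+5\lambda_l'-(5\lambda_l'-2)=-1.$$

*Step 5: clock and guard.* We have $\dot h_{\rm c}=-1$ and $\dot V^0_\gamma=0$ for all $\gamma$. If $Z\le1$, then all $\dot V_\gamma$ vanish. If $Z>1$, only a checkpoint with $\gamma<\tau<\gamma+1$ contributes. For it, $\dot V^1_\gamma\le2$, so $\dot V_\gamma\le\Lambda\le-\Lambda\dot Q$. In both cases, $\dot h_{\rm g}\le-1+72\|x\|/R^2$.

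By Lemma 2, $\nabla(w^\top f^u)=\nabla h_u$ for minimal $u$ and $w\in W$. Therefore $\chi(x)\ge\frac1{36}-2\sqrt{2\ell/R}$. ∎

Next, we estimate the front within an epoch.

**Lemma 4.** *Let $x\in\mathcal L_0$, $Z\le2$ and $0\le z_l\le29\delta$. Put $H_j:=\min_th_{l,j,t}+5\tau_l$.*

1. *For all but at most $N/8$ indices $j$, every selection $u$ not of the form $(l,j,t)$ satisfies $h_u+\psi(y_u-y_j)+5\tau_l\ge1000\delta$.*
2. *We have $\frac1N\sum_j(H_j)_+\le53+15\lambda_l$.*
3. *If $z_l\ge27\delta$ and at most $N\delta/290$ coordinates $\eta_{l,j,t}$ exceed $1$, then $H_j\ge\delta$ for at least $3N/8$ indices $j$.*

*Proof.* Put
$$X_{l',i}:=r(b_{l',i}-5\lambda_{l'}-5)+\sum_tr(\eta_{l',i,t}-5).$$
These numbers sum to at most $NZ\le2N$. We use repeatedly that $z_+\le6+r(z-5)$.

(1) The clock and the guard are covered by (12). By (9) and (10),
$$h_{l',i,t}\ge-5\tau+a(z_{l'})-8700\delta-12-X_{l',i}.$$
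Here $5\tau\le5\tau_l+145\delta$, and $a(z_{l'})\ge(\ell-30)\delta$ if $l'\ne l$. So for $(l',i)\ne(l,j)$,
$$h_{l',i,t}+\psi(y_i-y_j)+5\tau_l\ge\ell\delta\max\{1,\|i-j\|_\infty\}-9000\delta-X_{l',i}.$$
A violation thus requires $\max\{1,\|i-j\|_\infty\}\le2X_{l',i}/(\ell\delta)$. For fixed $(l',i)$, at most $(6X_{l',i}/(\ell\delta))^d$ indices $j$ satisfy this. Since $N\le g\delta$, the total is at most
$$\Big(\frac{12N}{\ell\delta}\Big)^d\le\Big(\frac{12g}\ell\Big)^d\le\frac N8.$$

(2) Let $t$ be the integer nearest to $z_l$. Since $\bar b_l\le5\lambda_l+8$, relations (9) and (10) give
$$H_j\le15\lambda_l+37+(-b_{l,j})_++(-\eta_{l,j,t})_+ .$$
Each of the last two terms has mean at most $8$ over $j$.

(3) Now $\lambda_l=24\delta$ and $\rho_l\le\delta$. Also $-5z_l+a(z_l)\ge-116\delta-1$. Hence
$$H_j\ge3\delta-8+\big(2\bar b_l-r(b_{l,j})\big)-X_{l,j}.$$
The bracket is nonnegative for at least $N/2$ indices. Moreover, $X_{l,j}>\delta$ for at most $2N/\delta\le N/8$ indices. ∎

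View $f^u$ as a function of $\tau$, $b$, $\|x\|^2$ and the hidden coordinates. A derivative call *exposes* a hidden coordinate if that coordinate has modulus less than $1$ and some first or second partial derivative involving it is nonzero. The definitions give the following.

- A call to $(l,i,t)$ exposes at most $\eta_{l,i,t}$.
- A call to the clock exposes nothing.
- A call to the guard exposes no $\eta$. It exposes $\pi_\gamma$ only if $\tau\in[\gamma,\gamma+1]$ and $Z\le2$.

**Lemma 5.** *Consider a method whose iterates lie in $\mathcal L_0$. Let the $\zeta_\alpha$ be independent and uniform on the unit sphere of $\mathbb R^\nu$. If $\nu$ is large enough, then with probability at least $3/4$, every hidden coordinate not yet exposed has modulus less than $1$ at every iterate.*

*Proof.* Let $T$ bound the number of calls, independently of $\nu$, and count the final iterate as one more query. Iterates at which no call is made, other than the last, are not used below, and we read the statement as referring to the remaining ones.

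Consider an auxiliary run, stopped after $T$ calls, in which derivatives are computed by the chain rule with the terms of all unexposed coordinates omitted. Its answers depend only on the products $\zeta_\alpha^\top x_\alpha$ at the query points and on the exposed vectors $\zeta_\alpha$.

Condition on this information and on the random bits of the method. The law of an unexposed $\zeta_\alpha$ is invariant under the orthogonal maps that fix the earlier components $x_\alpha$. A new query therefore increases the squared norm of its projection onto their span by at most $1/(\nu-T)$ in expectation. Up to and including the exposing call, this squared norm has expectation at most $(T+1)/(\nu-T)$.

By Markov's inequality and a union bound, for large $\nu$ all these squared norms are less than $1/(2\ell R^3N)$ with probability at least $3/4$. On that event, coordinates not exposed earlier have modulus less than $1$ at each query with $\|x\|^2\le2\ell R^3$. The omitted terms then vanish. By Lemma 2, all derivative calls of the true run lie in this ball. By induction, the two runs coincide. ∎

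### 4.4 Lower bounds and the main result

**Theorem 2.** *Let $\kappa$ exceed a constant depending on $K$ and $e$. In the model of Definition 2, the following bounds hold, even for finite $U$ and $C^\infty$ selections.*

- *(i) A method whose iterates lie in $\mathcal L_0$ has cost $\Omega(\kappa^{2-1/d})$.*
- *(ii) An average-type method with memory $M<\infty$ has cost $\Omega(\kappa\min\{\kappa,(\kappa/M)^d\})$.*
- *(iii) A method of reset type has cost $\Omega(\kappa^2)$.*

*Proof.* Rescaling $x$ and $f$ preserves $LB/\epsilon^2$ and the acceptance rules. By Lemma 2, there is $c_0=c_0(K,e)>0$ such that problem (11), with accuracy $1/40$, rescales into the given class whenever $R\le\bar R:=c_0\kappa$. We work with the unscaled problem.

The method succeeds with probability at least $1/2$. So some run is successful and also satisfies the conclusion of Lemma 5. Fix such a run.

*The guard forces visits.* By Lemma 3, the last iterate has $\tau>\tau_*$. There, every unexposed checkpoint has $V_\gamma=1$. Since $h_{\rm g}\le0$ and $D\ge-2E\ell\delta$, at most $E\delta/8$ checkpoints are unexposed.

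Call an epoch *visited* if at most $\delta/2$ of its checkpoints are unexposed. At least $3E/4$ epochs are visited. The iterate at which a checkpoint is first exposed is called a *visit*. A visited epoch has at least $\delta/2$ early visits and at least $\delta/2$ late visits. All visits are distinct iterates with $Z\le2$.

*Cheap epochs force a rise.* Call epoch $l$ *cheap* if at most $N\delta/290$ of its coordinates $\eta_{l,i,t}$ are exposed during the run. Let $x''$ be a late visit of a cheap epoch. Let $x'\in\mathcal L_0$ be any point with $Z\le2$ and $0\le z_l\le2\delta$.

By Lemma 5 and parts 1 and 3 of Lemma 4, $\hat\varphi_{x''}(y_j)+5\tau_l\ge\delta$ for at least $N/4$ indices $j$. Part 2 at $x'$ then gives
$$\frac1N\sum_j\big(\hat\varphi_{x''}(y_j)-\hat\varphi_{x'}(y_j)\big)_+\ge\frac\delta4-53\ge\frac\delta8. \tag{13}$$
In the other direction, the clock gives
$$\hat\varphi_{x'}(y_{\rm c})-\hat\varphi_{x''}(y_{\rm c})\ge25\delta. \tag{14}$$

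(i) Take
$$\delta:=\lceil\max\{500,\bar R^{1-1/d}\}\rceil,\qquad g:=\lfloor\bar R/\delta\rfloor,\qquad E:=1.$$
Then (5) holds, and both $R$ and $N$ have order $\kappa$. The single epoch is visited. If it were cheap, (13) with $x'=x_0$ would contradict $x''\in\mathcal L_0$. So the run makes more than $N\delta/290=\Omega(\kappa^{2-1/d})$ derivative calls.

(ii) Take
$$\delta:=\lceil\max\{500,\bar R^{1-1/d},1408cM\}\rceil .$$
If $\delta>\bar R/2$, then $M=\Omega(\kappa)$, and the claim follows from (i) and Lemma 1. Otherwise take $E=g:=\lfloor\bar R/\delta\rfloor$, so that (5) holds and $R\ge\bar R/2$.

Consider a cheap visited epoch and the last of its visits in the run. If that visit is late, (13) shows that each early visit has mean rise at least $\delta/8$ over the points $y_j+2cRe\in\mathcal Y$. If it is early, (14) shows that each late visit has rise at least $25\delta$ at $y_{\rm c}+2cRe\in\mathcal Y$. In either case, the epoch contributes at least $\delta^2/16$ to
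$$\sum_k\Big(\operatorname{rise}_k(y_{\rm c}+2cRe)+\frac1N\sum_j\operatorname{rise}_k(y_j+2cRe)\Big).$$
By Lemma 1, this sum is at most $22cMR$. So at most $352cMg/\delta\le E/4$ visited epochs are cheap.

At least $E/2$ epochs are therefore not cheap, and the number of derivative calls is at least
$$\frac{EN\delta}{580}=\frac{Rg^d}{580}=\Omega\big(\kappa\min\{\kappa,(\kappa/M)^d\}\big).$$

(iii) Take $\delta$ and $g$ as in (i), and $E:=g$. At $x_0$, we have $h_{1,i,0}=0$, and $h_{l,i,t}>0$ for $l\ge2$. So $a^0$ contains no selection of an epoch $l\ge2$.

At a visit $x_k$ of such an epoch, part 2 of Lemma 4 gives $H_j<1000\delta$ for more than half of the indices $j$. By part 1, some height is attained only by selections of epoch $l$. Hence $a^k\ne a^0$, and the run is monotone from $x_k$ on.

If a visited epoch $l\ge2$ were cheap, (13) and (14) would rule out both possible orders of an early and a late visit. So at least $3E/4-1$ epochs are not cheap. This gives $\Omega(EN\delta)=\Omega(\kappa^2)$ derivative calls. ∎

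We can now state the main result.

**Theorem 3.** *Let $m\ge2$ and $M\in[1,\infty]$, and let $\kappa$ exceed a constant depending on $K$ and $e$. Let $\mathcal C(\kappa,M)$ be the least cost, in the sense of Definition 2, of an average-type method with memory $M$. There are constants $c_1,c_2>0$, depending only on $K$ and $e$, such that*
$$c_1\Psi(\kappa,M)\le\mathcal C(\kappa,M)\le c_2\big(\Psi(\kappa,M)+\kappa\log\kappa\big).$$
*In particular, if $m\ge3$, or if $m=2$ and $M\le\kappa/\log\kappa$, then*
$$\mathcal C(\kappa,M)=\Theta\Big(\kappa\min\big\{\kappa,(\kappa/M)^{m-1}\big\}+\kappa^{2-1/(m-1)}\Big).$$
*For monotone methods, $\mathcal C(\kappa,1)=\Theta(\kappa^2)$ for every $m\ge2$.*

*Proof.* The upper bound follows from Theorem 1 and Proposition 2. The lower bound follows from Lemma 1 and Theorem 2(i) and (ii). In the stated cases, $\kappa\log\kappa=O(\Psi(\kappa,M))$. ∎

## 5 Conclusion and Future Directions

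We have studied how many selection derivatives are needed to find an $\epsilon$-stationary point of (SOP) in the initial level set. The bounds assume bounded values and Hessians, do not charge for value calls, and are independent of the cardinality and of the number of variables. In this setting, we have shown the following.

1. Monotone methods need $\Theta(\epsilon^{-4})$ derivative calls, even for two criteria and with randomization.
2. For two criteria, memory $M$ gives a speed-up of order $M$, as long as $M\le\kappa/\log\kappa$.
3. For $m\ge3$, memory does not change the order until $M\asymp\kappa^{1-1/d}$. Beyond that point the cost falls like $M^{-d}$, until it reaches $\epsilon^{-4+2/(m-1)}$. No method whose iterates stay in $\mathcal L_0$ has a better order.
4. If averaging stops when the active selections change, no choice of weights improves the monotone order.

The hard problems are high-dimensional and their constants are large, so these results do not predict performance on small test problems. Several questions remain open.

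- Is the term $\kappa\log\kappa$ necessary for $m=2$ and very long memory?
- What is the complexity of max-type rules with a finite window and a sufficient decrease term? Lemma 1 has no analogue for them. Only Theorem 2(i) applies, provided their iterates stay in $\mathcal L_0$.
- How does the trade-off change when the cardinality is small relative to $\kappa$, or when the value of each selection is charged separately?
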